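\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\bb}{{\boldsymbol\beta}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\av}{\mathrm{av}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Swapping Only at the Snapshots: A Sharp Comparison of\\
Replica Exchange with Infinite Swapping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variance-reduced replica exchange stochastic gradient Langevin dynamics computes
exact energies at periodic snapshots and uses them to improve the noisy swaps in
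between. We ask what is lost if those noisy swaps are deleted and the chains swap
only at the snapshots. Let $h$ be the time between snapshots, let $M$ bound the
trace norm of the Hessian of the energy, and let
$\theta^2=(\tau_2-\tau_1)^2/(\tau_1\tau_2)$ for the two temperatures. We prove
that the relaxation time of the underlying diffusion is at most $1+\theta^2Mh$
times that of noise-free \emph{infinite} swapping, plus $(1+\theta^2)h/2$. The
comparison holds for every landscape with a bounded Hessian and does not involve
barrier heights, the number of modes or the acceptance rate. It extends to
asymptotic variances and to any number of chains. A double-well example shows that
the loss $\theta^2Mh$ is sharp up to an absolute constant. The resulting algorithm
needs no variance estimate, correction factor or normality assumption.
\end{abstract}

\section{Introduction}

Stochastic gradient Langevin dynamics (SGLD) \citep{WT} scales to large datasets
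but crosses energy barriers slowly. Replica exchange SGLD \citep{D20} couples it
to a hotter chain through swaps. A swap depends on an energy difference, and when
this difference is estimated from a mini-batch, the correction for the noise
suppresses most swaps. \citet{D21} therefore proposed the variance-reduced
algorithm VR-reSGLD. Every $m$ iterations it takes a \emph{snapshot}, that is, it
evaluates the energies of both chains on the full dataset. These values serve as
control variates for the swaps of the next $m$ iterations.

At a snapshot, however, an exact swap costs nothing more. This raises a question
about the design: \emph{how much do the mini-batch swaps between the snapshots
contribute?} One might expect a large contribution. Efficiency increases with the
swapping frequency \citep{SMR,DLPD}, and on a rugged landscape the configurations
that permit a useful swap may be rare and short-lived. Convergence to the infinite
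swapping limit does not settle the matter. The spectral gap is typically
exponentially small, so we need a bound on the \emph{relative} error that is
uniform over landscapes.

In this paper we prove such a bound and show that its order is optimal. Exact
swaps at intervals $h\ll1/(\theta^2M)$ \emph{attain the relaxation time of infinite
swapping}, up to a factor close to one and a fixed number of periods. No swapping
rate in detailed balance does better than infinite swapping. Moreover, our
condition on $h$ is far weaker than the one under which the variance bound of
\citet{D21} makes their correction small. In the regime covered by that bound, the
snapshots alone deliver essentially all the available acceleration.

\section{Preliminaries}\label{sec:pre}

Let $L=\sum_{l=1}^NL_l$ be an energy on $\R^d$. We write $C$ for a bound on the
operator norm of $\nabla^2L$, and $M$ for a bound on its trace norm, the sum of the
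absolute values of its eigenvalues. One can always take $M=Cd$. We run $K\ge2$
chains $\bb=(\bb^{(1)},\dots,\bb^{(K)})$ at temperatures
$0<\tau_1\le\dots\le\tau_K$, and set
\[
\pi(\bb)\propto\exp\Big(-\sum_j\frac{L(\bb^{(j)})}{\tau_j}\Big),\qquad
\theta^2=\frac{(\tau_K-\tau_1)^2}{\tau_1\tau_K}.
\]
Without swaps, the Langevin diffusions have the semigroup $P_t=e^{-tA}$ on
$L^2(\pi)$ and the Dirichlet form $\cE$, where
\[
A=\sum_jA_j,\qquad A_j=\nabla L(\bb^{(j)})\cdot\nabla_j-\tau_j\Delta_j,\qquad
\cE(f)=\sum_j\tau_j\int|\nabla_jf|^2d\pi .
\]
For $K=2$, let $f^{\sf s}$ be $f$ with its two arguments exchanged, and let
$S=\pi^{\sf s}/\pi$. Replica exchange Langevin diffusion (reLD) with intensity $r$
and a swapping rate $\widehat S$ in detailed balance with $\pi$ has the Dirichlet
form \citep{Chen}
\begin{equation}\label{eq:form}
\cE_{\widehat S}(f)=\cE(f)+\frac r2\int\widehat S\,(f-f^{\sf s})^2d\pi .
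\end{equation}
The Metropolis rate is $\widehat S=1\wedge S$. \citet{D21} model VR-reSGLD by
(\ref{eq:form}) with a smaller rate that accounts for the noise.

Call a function \emph{symmetric} if it is invariant under permutations of the
chains, and define
\[
\lambda_\infty=\inf\big\{\cE(f)/\Var_\pi(f):\ f\in H^1(\pi)\text{ symmetric and
non-constant}\big\}.
\]
This is the spectral gap of the infinite swapping process of \citet{DLPD} on
unordered configurations, which are all that its estimators use. The last term of
(\ref{eq:form}) vanishes on symmetric functions. Hence \emph{the spectral gap of
(\ref{eq:form}) is at most $\lambda_\infty$ for every $r$ and $\widehat S$},
however well the variance is reduced.

\section{Swapping at the Snapshots in Replica Exchange Stochastic Gradient
Langevin Dynamics}

We keep the gradient updates and the snapshots of VR-reSGLD and remove the rest.
At a snapshot we perform a \emph{heat-bath swap}: we replace $\bb$ by its
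permutation $\sigma\bb$ with probability proportional to $\pi(\sigma\bb)$. For two
chains this is a swap with probability $S/(1+S)$ \citep{Barker}. For more chains it
is the Gibbs update discussed by \citet{CS}. It depends on the data only through
the $K$ energies just computed.

\begin{algorithm}[h]
\caption{Replica exchange SGLD with swaps at the snapshots only.}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input} Initial state $\bb$, learning rate $\eta$, temperatures
$\tau_j$, period $m$, batch size $n$.
\LOOP
\STATE \textbf{Snapshot} Compute $L(\bb^{(j)})$ on the full dataset for each $j$.
\STATE \textbf{Exact swap} Perform a heat-bath swap and record $\bb$.
\STATE \textbf{Sampling} Repeat $m$ times, each with a fresh uniform mini-batch $B$
of size $n$ and fresh standard Gaussian vectors $\xi^{(j)}$:
\[
\bb^{(j)}\leftarrow\bb^{(j)}-\eta\frac Nn\sum_{l\in B}\nabla L_l(\bb^{(j)})
+\sqrt{2\eta\tau_j}\,\xi^{(j)},\qquad j=1,\dots,K.
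\]
\ENDLOOP
\end{algorithmic}
\end{algorithm}

The Markov operator $\Pi$ of the heat-bath swap is the conditional expectation
under $\pi$ given the unordered configuration. It is therefore the orthogonal
projection of $L^2(\pi)$ onto the symmetric functions. Let $\cS_0$ be the space of
symmetric functions in $L^2(\pi)$ with mean zero, and let $h=m\eta$. One period of
the diffusion underlying Algorithm \ref{alg} acts on $\cS_0$ as $Q_h=\Pi P_h\Pi$.
Its rate of convergence per unit time is
\[
\lambda(h)=-h^{-1}\log\|Q_h\|_{\cS_0\to\cS_0}.
\]
In particular, from an initial law $\mu$, its law $\nu_T$ after the swap at time
$T\in h\mathbb N$ satisfies
\begin{equation}\label{eq:chi}
\chi^2(\nu_T|\pi)\le e^{-2\lambda(h)T}\chi^2(\mu|\pi).
\end{equation}

\paragraph{Weighted estimators}
To estimate $\int\psi\,d\pi$, one can average $\Pi\psi$ over the snapshots, as in
infinite swapping. Put $\varphi=\Pi\psi-\int\psi\,d\pi$. The asymptotic variances
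per unit time with period $h$ and with infinite swapping are \citep{KV}
\[
\av_h(\varphi)=h\ip{\varphi}{(I+Q_h)(I-Q_h)^{-1}\varphi},\qquad
\av_\infty(\varphi)=2\|\varphi\|_{-1}^2,
\]
where $\|\varphi\|_{-1}=\sup\{\ip\varphi g:\ g\in H^1(\pi)\text{ symmetric},\
\cE(g)\le1\}$.

\paragraph{Related work}
\citet{SMR} found empirically that swaps should be attempted often. \citet{DLPD}
proved that the large deviation rate is monotone in the intensity and identified
the limit; see also \citet{LV}. \citet{DM} extend the limit theorem to general
Markov processes, and the strong convergence of $Q_h^{t/h}$ as $h\to0$ is an
instance of the product formula of \citet{Kato}. These results do not bound the
loss at a given frequency. \citet{MSTW} prove an Eyring--Kramers bound for the
limiting process. At finite intensity, \citet{DT} and \citet{Rud} bound the gap
from below in terms of a mixture decomposition and of the partition function,
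respectively. They do not compare it with the gap of infinite swapping on the same
landscape. To our knowledge, no such comparison that is uniform over smooth
landscapes was known, for either periodic or Poisson swapping times.

Our proof draws on two classical ideas. Lemma \ref{lem:key} is a weighted estimate
of Miranda--Talenti and Cordes type \citep{MPS}, which we obtain from Rellich-type
identities. Using an elliptic estimate for a limiting equation to control the
dynamics before the limit is familiar from hypocoercivity \citep{DMS}.

\section{Theoretical properties}

After a heat-bath swap the density with respect to $\pi$ is symmetric, and further
swaps have no effect until the diffusion has broken this symmetry. The main lemma
bounds the speed at which it does so. Let $\cD$ be the space of symmetric functions
in $C_c^\infty(\R^{Kd})$.

\begin{lemma}[Loss of symmetry]\label{lem:key}
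Under the smoothness assumption \ref{as:smooth} in Appendix \ref{app:pre}, every
$g\in\cD$ satisfies
\[
\|(I-\Pi)Ag\|^2\le\frac{\theta^2}2\Big(\|\Pi Ag\|^2+KM\,\cE(g)\Big).
\]
\end{lemma}

The lemma needs no bound on $\nabla L$, although the swapping probabilities vary
rapidly where $\nabla L$ is large. Its right side also contains no term $\|g\|^2$.
This is what yields a relative error when the gap is exponentially small.

\begin{theorem}[Exponential convergence]\label{thm:main}
Let Assumption \ref{as:smooth} hold and let $\lambda_\infty>0$. For $h>0$ put
$\varepsilon_h=K\theta^2Mh/2$.
\begin{enumerate}
\item[(i)] The relaxation times satisfy
\begin{equation}\label{eq:main}
\frac1{\lambda_\infty}\le\frac1{\lambda(h)}\le
\frac{1+\varepsilon_h}{\lambda_\infty}+\frac{(1+\theta^2)h}2 .
\end{equation}
In particular, $\lambda_\infty/\lambda(h)\le1+\varepsilon_h+(1+\theta^2)Ch/2$.
\item[(ii)] For every $\varphi\in\cS_0$,
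$\ \av_h(\varphi)\le(1+\varepsilon_h)\av_\infty(\varphi)+(1+\theta^2)h\|\varphi\|^2$.
\item[(iii)] For $K=2$, the gap $\lambda^{\rm reLD}_r$ of reLD with Metropolis
swaps at intensity $r>0$ satisfies
\[
\frac1{\lambda_\infty}\le\frac1{\lambda^{\rm reLD}_r}\le
\frac{1+\theta^2M/r}{\lambda_\infty}+\frac{2+\theta^2}{2r}.
\]
\end{enumerate}
\end{theorem}

Both results are proved in Appendix \ref{app:conv}. The temperatures enter the
constants only through their ratio, so low-temperature results pass directly from
infinite swapping to a finite frequency. For example, fix $\tau_2/\tau_1$ and let
$\tau_2\to0$. The Poincar\'e inequality of \citet{MSTW} applies in particular to
symmetric functions, and so bounds $1/\lambda_\infty$. For an energy in their class
with a bounded Hessian, their Eyring--Kramers bound therefore holds for
$1/\lambda(h)$ at any fixed $h$, with the prefactor multiplied by $1+\theta^2Mh$.
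The exponent survives even for periods $h=e^{o(1/\tau_2)}$.

Next, we show that the loss has the right dependence on the period, the curvature,
the dimension and the temperature ratio.

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $K=2$ and fix $\tau_1<\tau_2$. There are $c>0$ and $d_0$ with the following
property. For all $d\ge d_0$ and $C>0$ there is a smooth dissipative energy on
$\R^d$ with $\|\nabla^2L\|_{\rm op}\le C$ such that
\[
\frac{\lambda_\infty}{\lambda(h)}\ge\frac{\theta^2Cd\,h}9
\qquad\text{whenever }0<Ch\le e^{cd}.
\]
\end{theorem}

The proof is in Appendix \ref{app:sharp}. For large $d$ and $h$ in this range, the
worst value of $\lambda_\infty/\lambda(h)$ over $C$-smooth energies thus lies
between $\max\{1,\theta^2Cdh/9\}$ and $1+2\theta^2Cdh$.

Finally, we return to the discrete algorithm. It uses the same swap kernel as the
diffusion, so the swaps add no discretization error.

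\begin{theorem}[Convergence of the algorithm]\label{thm:disc}
Let Assumptions \ref{as:smooth} and \ref{as:diss} hold, and let the initial law
$\mu$ satisfy $\chi^2(\mu|\pi)<\infty$. There are $\eta_0,c>0$, depending only on
$(L_l)$, $(\tau_j)$ and $\mu$, such that for all $\eta\le\eta_0$, all $m$ and $n$,
and all multiples $k$ of $m$, the law $\mu_k$ of the state recorded by Algorithm
\ref{alg} after $k$ iterations satisfies
\[
\|\mu_k-\pi\|_{\rm TV}\le\tfrac12\sqrt{\chi^2(\mu|\pi)}\;e^{-\lambda(m\eta)T}
+c\sqrt{T\eta},\qquad T=k\eta .
\]
\end{theorem}

The proof, in Appendix \ref{app:disc}, combines known estimates. The second term
does not involve $m$, and it vanishes as $\eta\to0$ with $T$ and the batch size
fixed.

\section{Comparison with variance-reduced swaps}

We compare the periods that the two algorithms tolerate for $K=2$. The comparison
is analytic; we report no experiments. The correction in VR-reSGLD is proportional
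to the variance $s^2$ of the estimate of $\log S$, and it suppresses swaps
exponentially once $s^2$ is large.

\subsection{The general variance bound}

The bound of \citet[Lemma B1]{D21} on the variance of each energy estimator is at
least $4m^2\eta C^2R^2\tau_2d/n$, where $R$ is the radius of a ball containing the
iterates. Suppose that $R^2\ge d\tau_1/C$, which is a lower bound for the second
moment of the target. Multiplying by
$(1/\tau_1-1/\tau_2)^2=\theta^2/(\tau_1\tau_2)$, the resulting bound on $s^2$ is at
least $(4md/n)\,\theta^2Cdh$. Whenever it guarantees $s^2\le1$, Theorem
\ref{thm:main} therefore applies with $M=Cd$ and
\[
\varepsilon_h\le\frac n{4md}.
\]

\subsection{A Gaussian location model}

The same conclusion holds in a model where $s^2$ can be computed exactly. Let
$L_l(x)=|x-x_l|^2/2$, where the data have identity empirical covariance, so that
$M=Nd$. Sample batches with replacement. If the chains have moved by $\delta_1$ and
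$\delta_2$ since the snapshot, the variance-reduced energy difference has variance
$N^2|\delta_1-\delta_2|^2/n$. For independent stationary diffusions, at time
$h\le1/N$ after the snapshot,
\[
\E s^2=2\theta^2\Big(\frac1{\tau_1}+\frac1{\tau_2}\Big)\frac{Nd}n
\big(1-e^{-Nh}\big)\ \ge\ \frac N{n\tau_1}\,\varepsilon_h .
\]
For $\tau_1\le1$, the condition $\E s^2\le1$ thus forces $\varepsilon_h\le n/N$.

Mini-batch swaps can still help in other regimes. For instance, they are exact if
all the $L_l$ coincide. Our comparison also says nothing about deliberately biased
swaps, such as those obtained with a very large correction factor.

\section{Conclusion}

Exact swaps at the snapshots recover the speed of infinite swapping as soon as
$\theta^2Mh$ is small and $h$ is short compared with the relaxation time. The first
condition cannot be weakened in general. We do not know whether the factor $K$ is
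needed for many chains, or whether the log-Sobolev constant obeys a comparison with
the same leading constant one.

\begin{thebibliography}{99}\small
\bibitem[Bakry et~al.(2014)]{BGL} D.~Bakry, I.~Gentil and M.~Ledoux.
\emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem[Barker(1965)]{Barker} A.~A. Barker. Monte Carlo calculations of the radial
distribution functions for a proton-electron plasma. \emph{Aust. J. Phys.}, 18, 1965.
\bibitem[Chen et~al.(2019)]{Chen} Y.~Chen, J.~Chen, J.~Dong, J.~Peng and Z.~Wang.
Accelerating nonconvex learning via replica exchange Langevin diffusion.
\emph{ICLR}, 2019.
\bibitem[Chodera and Shirts(2011)]{CS} J.~D. Chodera and M.~R. Shirts. Replica
exchange and expanded ensemble simulations as Gibbs sampling.
\emph{J. Chem. Phys.}, 135, 2011.
\bibitem[Dalalyan(2017)]{Dal} A.~S. Dalalyan. Theoretical guarantees for
approximate sampling from smooth and log-concave densities.
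\emph{J. R. Stat. Soc. B}, 79, 2017.
\bibitem[Das et~al.(2023)]{DNR} A.~Das, D.~Nagaraj and A.~Raj. Utilising the CLT
structure in stochastic gradient based sampling. \emph{COLT}, 2023.
\bibitem[Deng et~al.(2020)]{D20} W.~Deng, Q.~Feng, L.~Gao, F.~Liang and G.~Lin.
Non-convex learning via replica exchange stochastic gradient MCMC. \emph{ICML}, 2020.
\bibitem[Deng et~al.(2021)]{D21} W.~Deng, Q.~Feng, G.~Karagiannis, G.~Lin and
F.~Liang. Accelerating convergence of replica exchange stochastic gradient MCMC via
variance reduction. \emph{ICLR}, 2021. arXiv:2010.01084.
\bibitem[D\'iaz-P\'erez and Mulet(2026)]{DM} J.~J. D\'iaz-P\'erez and R.~Mulet.
Swapping and switching for Markov processes: symmetrisation and fast-exchange
limits. arXiv:2607.14266, 2026.
\bibitem[Dolbeault et~al.(2015)]{DMS} J.~Dolbeault, C.~Mouhot and C.~Schmeiser.
Hypocoercivity for linear kinetic equations conserving mass.
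\emph{Trans. Amer. Math. Soc.}, 367, 2015.
\bibitem[Dong and Tong(2020)]{DT} J.~Dong and X.~T. Tong. Spectral gap of replica
exchange Langevin diffusion on mixture distributions. arXiv:2006.16193, 2020.
\bibitem[Dupuis et~al.(2012)]{DLPD} P.~Dupuis, Y.~Liu, N.~Plattner and J.~D. Doll.
On the infinite swapping limit for parallel tempering.
\emph{Multiscale Model. Simul.}, 10, 2012.
\bibitem[Kato(1978)]{Kato} T.~Kato. Trotter's product formula for an arbitrary pair
of self-adjoint contraction semigroups. In \emph{Topics in Functional Analysis}.
Academic Press, 1978.
\bibitem[Kipnis and Varadhan(1986)]{KV} C.~Kipnis and S.~R.~S. Varadhan. Central
limit theorem for additive functionals of reversible Markov processes and
applications to simple exclusions. \emph{Comm. Math. Phys.}, 104, 1986.
\bibitem[Lu and Vanden-Eijnden(2017)]{LV} J.~Lu and E.~Vanden-Eijnden.
Methodological and computational aspects of parallel tempering methods in the
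infinite swapping limit. arXiv:1712.06947, 2017.
\bibitem[Maugeri et~al.(2000)]{MPS} A.~Maugeri, D.~K. Palagachev and L.~G. Softova.
\emph{Elliptic and Parabolic Equations with Discontinuous Coefficients}.
Wiley-VCH, 2000.
\bibitem[Menz et~al.(2018)]{MSTW} G.~Menz, A.~Schlichting, W.~Tang and T.~Wu.
Ergodicity of the infinite swapping algorithm at low temperature.
arXiv:1811.10174, 2018.
\bibitem[Rudzis(2026)]{Rud} P.~Rudzis. Spectral gap bounds for parallel tempering
derived from the partition function. arXiv:2612.04551, 2026.
\bibitem[Sindhikara et~al.(2008)]{SMR} D.~Sindhikara, Y.~Meng and A.~E. Roitberg.
Exchange frequency in replica exchange molecular dynamics.
\emph{J. Chem. Phys.}, 128, 2008.
\bibitem[Welling and Teh(2011)]{WT} M.~Welling and Y.~W. Teh. Bayesian learning via
stochastic gradient Langevin dynamics. \emph{ICML}, 2011.
\end{thebibliography}

\appendix

\section{Preliminaries}\label{app:pre}

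\textbf{Notation} We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and
$\ip\cdot\cdot$ for the norm and inner product of $L^2(\pi)$. Measures are
identified with their densities.

\begin{assumption}[Smoothness]\label{as:smooth}
$L\in C^\infty(\R^d)$, each $e^{-L/\tau_j}$ is integrable, and $\nabla^2L$ has
operator norm at most $C$ and trace norm at most $M$ everywhere.
\end{assumption}

Under this assumption $A$ is a non-negative self-adjoint operator whose domain
contains $C_c^\infty$ and whose form is $\cE$ on $H^1(\pi)$ \citep[Chapter 3]{BGL}.
Radial cutoffs and mollifiers preserve symmetry, so $\cD$ is dense among the
symmetric functions in $H^1(\pi)$.

\begin{assumption}[Finite sum and dissipativity]\label{as:diss}
Each $\nabla L_l$ is $C/N$-Lipschitz, and $L$ is dissipative: there are $a>0$ and
$b\ge0$ with $x\cdot\nabla L(x)\ge a|x|^2-b$ for all $x$.
\end{assumption}

For $K=2$ we have $f-\Pi f=\frac S{1+S}(f-f^{\sf s})$. Symmetrizing
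$\ip f{f-\Pi f}$ gives
\begin{equation}\label{eq:barker}
\|f-\Pi f\|^2=\frac12\int\frac{\pi\pi^{\sf s}}{\pi+\pi^{\sf s}}(f-f^{\sf s})^2d\bb
\le\frac12\int(\pi\wedge\pi^{\sf s})(f-f^{\sf s})^2d\bb .
\end{equation}

\section{Exponential convergence with swaps at the snapshots}\label{app:conv}

\begin{proof}[Proof of Lemma \ref{lem:key}]
Put $\varphi=\Pi Ag$ and $z=Ag-\varphi$. Define
\begin{gather*}
X_j=\nabla L(\bb^{(j)})\cdot\nabla_j,\qquad X=\sum_jX_j,\qquad
u_j=\tau_j\Delta_jg=X_jg-A_jg,\\
\Gamma_j=\tau_j|\nabla_jg|^2,\qquad \cE_j=\int\Gamma_j\,d\pi,\qquad
q_j=|\nabla L(\bb^{(j)})|^2/\tau_j,\qquad H_j=\nabla^2L(\bb^{(j)}).
\end{gather*}
The operators $X$ and $\Delta=\sum_j\Delta_j$ do not involve the temperatures, so
both $Xg$ and $\Delta g$ are symmetric. We use the first fact in Step 2 and the
second in Step 3.

\medskip\noindent\textbf{Step 1: pairwise estimates.}
Integration by parts gives $\int X_i\psi\,d\pi=\int(q_i-\tr H_i)\psi\,d\pi$ for
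$\psi\in C_c^\infty$. Therefore
\begin{align*}
\ip{X_ig}{A_jg}&=\tau_j\int\nabla_j(X_ig)\cdot\nabla_jg\,d\pi\\
&=\frac12\int(q_i-\tr H_i)\Gamma_j\,d\pi
+\mathbf 1_{i=j}\,\tau_j\int\nabla_jg\cdot H_j\nabla_jg\,d\pi .
\end{align*}
Let $e_{ij}=\ip{X_ig}{A_jg}+\ip{X_jg}{A_ig}-\ip{X_ig}{X_jg}$. Pointwise,
\[
X_ig\,X_jg\le\sqrt{q_i\Gamma_i\,q_j\Gamma_j}\le\tfrac12(q_i\Gamma_j+q_j\Gamma_i).
\]
It follows that
\begin{align*}
e_{ij}&\ge-\frac12\int(\Gamma_j\tr H_i+\Gamma_i\tr H_j)\,d\pi\qquad(i\ne j),\\
e_{jj}&\ge-\tau_j\int\nabla_jg\cdot\big((\tr H_j)I-2H_j\big)\nabla_jg\,d\pi .
\end{align*}
Each eigenvalue of $(\tr H_j)I-2H_j$ is a signed sum of the eigenvalues of $H_j$,
and so is at most $M$. Thus, for all $i$ and $j$,
\[
b_{ij}:=e_{ij}+\tfrac M2(\cE_i+\cE_j)\ge0 .
\]
We also have $\ip{A_ig}{A_jg}\ge0$. For $i=j$ this is clear, and for $i\ne j$ the
inner product equals $\tau_i\tau_j\int|\nabla_i\nabla_jg|^2d\pi$, with the
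Frobenius norm. Hence $\ip{u_i}{u_j}=\ip{A_ig}{A_jg}-e_{ij}\ge-b_{ij}$, which
implies
\begin{equation}\label{eq:pair}
|\ip{u_i}{u_j}|\le\ip{u_i}{u_j}+2b_{ij}.
\end{equation}

\noindent\textbf{Step 2: summation.}
Since $Xg$ and $\varphi$ are symmetric, they are orthogonal to $z$. Consequently
\begin{align*}
\sum_{i,j}\ip{u_i}{u_j}&=\|Xg-Ag\|^2=\|Xg-\varphi\|^2+\|z\|^2,\\
\sum_{i,j}b_{ij}&=2\ip{Xg}{\varphi}-\|Xg\|^2+KM\cE(g)
=\|\varphi\|^2-\|Xg-\varphi\|^2+KM\cE(g).
\end{align*}
Summing (\ref{eq:pair}) and dropping the term $-\|Xg-\varphi\|^2$, we obtain
\begin{equation}\label{eq:sum}
\sum_{i,j}|\ip{u_i}{u_j}|\le\|z\|^2+2\|\varphi\|^2+2KM\cE(g).
\end{equation}

\noindent\textbf{Step 3: absorption.}
Let $\bar\tau=2\tau_1\tau_K/(\tau_1+\tau_K)$ and $c_j=1-\bar\tau/\tau_j$. Then
$|c_j|\le\kappa:=(\tau_K-\tau_1)/(\tau_K+\tau_1)$, and
\[
\sum_jc_ju_j=(Xg-\varphi-\bar\tau\Delta g)-z .
\]
The bracket is symmetric, so it is orthogonal to $z$. By (\ref{eq:sum}),
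\[
\|z\|^2\le\Big\|\sum_jc_ju_j\Big\|^2
\le\kappa^2\big(\|z\|^2+2\|\varphi\|^2+2KM\cE(g)\big).
\]
Since $\kappa<1$ and $\kappa^2/(1-\kappa^2)=\theta^2/4$, the lemma follows.
\end{proof}

The next lemma shows that test functions in $\cD$ are enough.

\begin{lemma}[Density]\label{lem:dense}
The space $\{\Pi Ag:g\in\cD\}$ is dense in $\cS_0$.
\end{lemma}

\begin{proof}
It is contained in $\cS_0$ because $\int Ag\,d\pi=0$. Suppose that $f\in\cS_0$ is
orthogonal to it. For a permutation $\sigma$, let $\pi_\sigma$ be the product Gibbs
density in which chain $j$ has temperature $\tau_{\sigma(j)}$. Set
\[
\bar\pi=\frac1{K!}\sum_\sigma\pi_\sigma,\qquad
a_j=\frac1{K!\,\bar\pi}\sum_\sigma\tau_{\sigma(j)}\pi_\sigma\in[\tau_1,\tau_K],
\qquad \mathcal Bg=\sum_j\nabla_j\cdot(a_j\bar\pi\nabla_jg).
\]
Averaging over permutations of the variables gives
$\int f\,\mathcal Bg\,d\bb=-\ip f{Ag}=0$ for $g\in\cD$. Since $\mathcal B$ commutes
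with permutations and $f$ is symmetric, $\int f\,\mathcal Bg\,d\bb=0$ for all
$g\in C_c^\infty$. By elliptic regularity, $f$ is smooth and $\mathcal Bf=0$.
Multiply by $\zeta^2f$ with $\zeta\in C_c^\infty$, integrate by parts and apply the
Cauchy--Schwarz inequality. This gives
\[
\tau_1\int\zeta^2|\nabla f|^2d\bar\pi\le4\tau_K\int f^2|\nabla\zeta|^2d\bar\pi .
\]
Here $\int f^2d\bar\pi=\|f\|^2<\infty$. Letting $\zeta\uparrow1$ with
$\sup|\nabla\zeta|\to0$ shows that $f$ is constant, and so $f=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $g\in\cD$ and $\varphi=\Pi Ag$. Since
$\cE(g)=\ip\varphi g\le\|\varphi\|_{-1}\cE(g)^{1/2}$, we have
\begin{equation}\label{eq:neg}
\cE(g)\le\|\varphi\|_{-1}^2\le\|\varphi\|^2/\lambda_\infty .
\end{equation}
The second inequality holds on all of $\cS_0$, so $\|\cdot\|_{-1}$ is continuous
there.

The inequality $1-e^{-x}\ge x/(1+x)$ gives $x^2\le h^{-1}(1-e^{-hx})(x+hx^2)$ for
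$x\ge0$. By the spectral theorem for $A$ and the Cauchy--Schwarz inequality, every
$f\in\cS_0$ satisfies
\[
\ip f\varphi^2=\ip f{Ag}^2\le\frac{\ip f{(I-P_h)f}}h\,\big(\cE(g)+h\|Ag\|^2\big).
\]
Now $\ip f{P_hf}=\ip f{Q_hf}$ and $\|Ag\|^2=\|\varphi\|^2+\|(I-\Pi)Ag\|^2$. Lemma
\ref{lem:key} and (\ref{eq:neg}) yield
\begin{equation}\label{eq:dual}
\ip f\varphi^2\le\frac{\ip f{(I-Q_h)f}}h
\Big[(1+\varepsilon_h)\|\varphi\|_{-1}^2+h\big(1+\tfrac{\theta^2}2\big)\|\varphi\|^2\Big].
\end{equation}
By Lemma \ref{lem:dense}, this extends to all $f,\varphi\in\cS_0$.

\medskip\noindent(i) Take $\varphi=f$ in (\ref{eq:dual}). As $Q_h$ is self-adjoint
and non-negative, we get $\lambda(h)>0$ and
\[
\frac h{1-e^{-h\lambda(h)}}\le\frac{1+\varepsilon_h}{\lambda_\infty}
+h\Big(1+\frac{\theta^2}2\Big).
\]
The upper bound in (\ref{eq:main}) follows from $1/(1-e^{-x})\ge1/x+1/2$. The lower
bound follows from Jensen's inequality $\ip f{P_hf}\ge e^{-h\cE(f)}$ for $\|f\|=1$.

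For the last claim it suffices to show $\lambda_\infty\le C$. Let $f$ be the sum of
the first coordinates of the chains, so that $\cE(f)=\sum_j\tau_j$. The Fisher
information of the $j$th Gibbs measure in this direction is the mean of
$\partial_1^2L/\tau_j$, which is at most $C/\tau_j$. The Cram\'er--Rao inequality
then gives $\Var_\pi(f)\ge\sum_j\tau_j/C$.

\medskip\noindent(ii) Take $f=(I-Q_h)^{-1}\varphi$ in (\ref{eq:dual}). Then
$h\ip\varphi{(I-Q_h)^{-1}\varphi}$ is at most the square bracket. It remains to
note that $\av_h(\varphi)=2h\ip\varphi{(I-Q_h)^{-1}\varphi}-h\|\varphi\|^2$.

\medskip\noindent(iii) The lower bound was noted in Section \ref{sec:pre}. Let
$f\in H^1(\pi)$ have mean zero. By (\ref{eq:barker}),
$\cE_{1\wedge S}(f)\ge\cE(f)+r\|f-\Pi f\|^2$. For $g\in\cD$, $\varphi=\Pi Ag$ and
$z=Ag-\varphi$, we have $\ip{\Pi f}\varphi=\cE(f,g)-\ip{f-\Pi f}z$. By the
Cauchy--Schwarz inequality, Lemma \ref{lem:key} and (\ref{eq:neg}),
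\[
\ip{\Pi f}\varphi^2\le\cE_{1\wedge S}(f)\Big(\cE(g)+\frac{\|z\|^2}r\Big)
\le\cE_{1\wedge S}(f)\Big(\frac{1+\theta^2M/r}{\lambda_\infty}
+\frac{\theta^2}{2r}\Big)\|\varphi\|^2 .
\]
Letting $\varphi\to\Pi f$ bounds $\|\Pi f\|^2$. Adding
$\|f-\Pi f\|^2\le\cE_{1\wedge S}(f)/r$ completes the proof.
\end{proof}

\section{Sharpness}\label{app:sharp}

The example is the sum of a one-dimensional double well and a harmonic energy in
$D=d-1$ dimensions. The harmonic part makes swaps rare, through the entropic
barrier described by \citet{LV}. We tune the double well so that the hot chain
crosses it much more often than swaps occur, and the cold chain much less often.
Throughout, $D\to\infty$ with the temperatures fixed, and the error terms do not
depend on the test functions. A prime on a measure or a Dirichlet form means that
the two temperatures are exchanged.

Let $\gamma=\mathcal N(0,\tau_1I_D)\otimes\mathcal N(0,\tau_2I_D)$, with variables
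$(x,y)$, and put
\[
\cE_\gamma(v)=\int\big(\tau_1|\nabla_xv|^2+\tau_2|\nabla_yv|^2\big)d\gamma,\qquad
p=\gamma(|x|>|y|),\qquad \Lambda=\frac4{\theta^2Dp}.
\]

\begin{lemma}[Harmonic part]\label{lem:gauss}
We have $p=e^{-D(\alpha+o(1))}$ with $\alpha=\frac12\log(1+\theta^2/4)$. Moreover,
every $v\in C_c^\infty(\R^{2D})$ satisfies
\[
\Big(\int v\,d\gamma-\int v\,d\gamma'\Big)^2
\le(1+o(1))\,\Lambda\,\big(\cE_\gamma(v)+\cE'_\gamma(v)\big).
\]
\end{lemma}

\begin{proof}
Under $\gamma$ we can write $x=U\sqrt{\tau_1(1-w)}\,\omega_1$ and
$y=U\sqrt{\tau_2w}\,\omega_2$ with $U,w,\omega_1,\omega_2$ independent. Here the
$\omega_j$ are uniform on the unit sphere, $\E U^2=2D$, and $w$ has density
$q\propto(w(1-w))^{D/2-1}$ on $(0,1)$. Let $\Psi$ be the distribution function of
$w$, and put $\zeta(w)=4w(1-w)$.

The event $|x|>|y|$ is $w<w_0:=\tau_1/(\tau_1+\tau_2)$, and $w_0<\frac12$. With
$\ell=(\log q)'(w_0)$, direct computation gives $\zeta(w_0)=e^{-2\alpha}$ and
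$\zeta(w_0)\ell^2=(D-2)^2\theta^2$. Laplace's method at the endpoint $w_0$ yields
\begin{equation}\label{eq:laplace}
p\sim\frac{q(w_0)}\ell=e^{-D(\alpha+o(1))},\qquad
\int_{w_0}^{1/2}\frac{dw}{\zeta q}\sim\frac1{\zeta(w_0)q(w_0)\ell}
\sim\frac1{D^2\theta^2p}.
\end{equation}

Let $G(w)=\E[v\,|\,w]$. Differentiating in $w$ and applying the Cauchy--Schwarz
inequality gives $\int\zeta\,(\partial_wG)^2q\,dw\le2D\cE_\gamma(v)$. We also have
\[
G(w_0)-\int v\,d\gamma=\int_0^{w_0}\Psi\,\partial_wG\,dw
-\int_{w_0}^1(1-\Psi)\,\partial_wG\,dw .
\]
Therefore
\[
\Big(G(w_0)-\int v\,d\gamma\Big)^2\le2D\cE_\gamma(v)
\Big[\int_0^{w_0}\frac{\Psi^2}{\zeta q}\,dw
+\int_{w_0}^1\frac{(1-\Psi)^2}{\zeta q}\,dw\Big].
\]
By unimodality, $\Psi\le wq$ on $(0,\frac12)$ and $1-\Psi\le(1-w)q$ on
$(\frac12,1)$. The square bracket is thus at most
$1+\int_{w_0}^{1/2}dw/(\zeta q)$. By (\ref{eq:laplace}), the right side is at most
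$(\frac12+o(1))\Lambda\cE_\gamma(v)$.

Given $w=w_0$, the law of $(x,y)$ is invariant under exchanging $x$ and $y$. So the
same estimate holds for $\gamma'$ and $\cE'_\gamma$ with the same number $G(w_0)$.
Combining the two estimates proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Replacing $L$ by $L(\sqrt C\,\cdot)$ speeds up time by the factor $C$, so we may
take $C=1$. Fix $E$ with $\tau_1\alpha<E<\tau_2\alpha$. For a large enough
$s_0>1$, choose a smooth even function $W\ge0$, independent of $D$, such that:
\begin{itemize}
\item $|W''|\le1$, $W=E$ on $[0,1]$, and $W''=1$ outside a compact set;
\item $W$ is non-increasing on $[0,s_0]$ and non-decreasing on $[s_0,\infty)$;
\item the zero set of $W$ in $[0,\infty)$ is $J=[s_0,s_0+1]$.
\end{itemize}
Define $L(\sqrt D\,s,x)=DW(s)+|x|^2/2$ for $s\in\R$ and $x\in\R^D$. This energy is
dissipative and has $\|\nabla^2L\|_{\rm op}\le1$. Write $\bb^{(1)}=(\sqrt D\,s,x)$
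and $\bb^{(2)}=(\sqrt D\,t,y)$. In the variables $(s,t,x,y)$ we have
$\pi=\rho_1\otimes\rho_2\otimes\gamma$, where $\rho_j\propto e^{-DW/\tau_j}$. By
dominated convergence, the normalizing constant of $\rho_j$ tends to $2$. Thus
$\rho_j$ is constant on $J\cup(-J)$ and gives this set mass $1-o(1)$.

\medskip\noindent\textbf{Step 1: the fast modes.}
For a smooth $u$ on $[0,\infty)$ we have
$(u(s)-u(s_0))^2\le|s-s_0|\,|\int_{s_0}^s(\partial u)^2|$. Fubini's theorem gives
\begin{equation}\label{eq:hardy}
\int_0^\infty(u-u(s_0))^2d\rho_j\le c_1\int_0^\infty(\partial u)^2d\rho_j,
\end{equation}
where $c_1$ is the supremum over $r\ge0$ of
$\int|s-s_0|e^{-D(W(s)-W(r))/\tau_j}ds$, the integral being over those $s\ge0$ for
which $r$ lies between $s$ and $s_0$. On that set $W(s)\ge W(r)$, so $c_1$ is at
most its value at $D=1$. This value is finite because $W$ is eventually quadratic.
If $u(0)=0$, we also have
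\[
u(s_0)^2\le s_0\int_0^{s_0}(\partial u)^2ds
\le O(e^{DE/\tau_2})\int_0^\infty(\partial u)^2d\rho_2 .
\]
Derivatives in $s$ and $t$ enter $\cE$ with the weights $\tau_j/D$. Using
(\ref{eq:hardy}), the Gaussian Poincar\'e inequality and tensorization, we obtain:
\begin{enumerate}
\item[(a)] conditioned on the quadrant $\{s,t>0\}$, $\pi$ has Poincar\'e constant
$O(D)$;
\item[(b)] if $f$ is odd in the hot variable $t$, then
$\|f\|^2\le O(De^{DE/\tau_2})\,\cE(f)$.
\end{enumerate}
Both constants are $o(\Lambda)$, because $E/\tau_2<\alpha$.

\medskip\noindent\textbf{Step 2: a lower bound on $\lambda_\infty$.}
Split $f\in\cD$ into four components according to parity in $s$ and in $t$. They
are orthogonal both in $L^2(\pi)$ and for $\cE$. For the even--even and the
odd--odd component, the variance is at most $o(\Lambda)$ times the energy, by (a)
and (b) respectively.

Let $g$ be the component that is odd in $s$ and even in $t$. As $f$ is symmetric,
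the remaining component is $g^{\sf s}$. Its norm is $\|g\|_{L^2(\pi')}$ and its
energy is $\cE'(g)$. By (b),
\begin{equation}\label{eq:hot}
\|g\|_{L^2(\pi')}^2\le o(\Lambda)\,\cE'(g).
\end{equation}
Put $v(x,y)=\int_{J^2}g\,ds\,dt$. The set $\{s,t\in J\}$ has conditional mass
$1-o(1)$ in the quadrant under both $\pi$ and $\pi'$. The means of $g$ on this set
are $\int v\,d\gamma$ and $\int v\,d\gamma'$, respectively. Since $g^2$ and the
squared derivatives of $g$ are even in $s$ and $t$, Jensen's inequality gives
\begin{gather*}
\cE_\gamma(v)+\cE'_\gamma(v)\le(1+o(1))\big(\cE(g)+\cE'(g)\big),\\
\Big|\int v\,d\gamma'\Big|\le(1+o(1))\|g\|_{L^2(\pi')} .
\end{gather*}
Moreover, (a) gives $\|g\|\le|\int v\,d\gamma|+O(\sqrt{D\cE(g)})$. Combining these
three bounds with Lemma \ref{lem:gauss} and (\ref{eq:hot}), we find
\[
\|g\|^2+\|g^{\sf s}\|^2\le(1+o(1))\Lambda\big(\cE(g)+\cE(g^{\sf s})\big).
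\]
Summing over the components gives
\begin{equation}\label{eq:low}
\lambda_\infty\ge(1-o(1))\,\theta^2Dp/4 .
\end{equation}

\noindent\textbf{Step 3: an upper bound on $\lambda(h)$.}
Let $\psi(s)=\max\{-1,\min\{1,s\}\}$ and $u(\bb)=\psi(s)$. Then $u$ has mean zero,
$\|u\|\to1$ and $\cE(u)=O(e^{-DE/\tau_1})$. In (\ref{eq:barker}), the cross term
$\psi(s)\psi(t)$ integrates to zero by parity. Hence
\[
\|u-\Pi u\|^2\le\int\pi\wedge\pi'
\le\int\max\{\rho_1\otimes\rho_2,\rho_2\otimes\rho_1\}\cdot\int\gamma\wedge\gamma'
=(2+o(1))p .
\]
The function $f=\Pi u$ therefore lies in $\cS_0$ and has $\|f\|\to1$. Since
$0\le I-P_h\le I$ and $I-P_h\le hA$,
\[
\ip f{(I-P_h)f}^{1/2}\le\big(h\cE(u)\big)^{1/2}+\|u-\Pi u\|.
\]
Choose $0<c<E/\tau_1-\alpha$. Then $h\cE(u)=o(p)$ uniformly for $h\le e^{cd}$, and
so $1-e^{-h\lambda(h)}\le(2+o(1))p$. As $p\to0$, this gives
$h\lambda(h)\le(2+o(1))p$. Together with (\ref{eq:low}), we obtain
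$\lambda_\infty/\lambda(h)\ge(\frac18-o(1))\theta^2dh$, uniformly in this range.
\end{proof}

\section{Discretization error}\label{app:disc}

We combine the Girsanov bound of \citet{Dal} with the observation, used by
\citet{DNR}, that the injected Gaussian noise hides centered gradient noise to
first order.

\begin{proof}[Proof of Theorem \ref{thm:disc}]
Constants $c$ below depend only on $(L_l)$, $(\tau_j)$ and $\mu$. We compare three
processes started from $\mu$: Algorithm \ref{alg}, its full-gradient version, and
the diffusion observed at multiples of $\eta$. All three apply $\Pi$ at the same
times.

\medskip\noindent\textbf{Step 1: moments.}
Let $V=1+|\bb|^2$, which swaps leave unchanged. Every mini-batch gradient has
squared norm at most $cV$. Let $V_+$ be the value of $V$ after one gradient step
with $\eta\le1$. Unbiasedness and dissipativity give
\[
\E[V_+-V\,|\,\bb]\le-2a\eta V+c\eta+c\eta^2V,\qquad
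\E[(V_+-V)^2\,|\,\bb]\le c\eta V+c\eta^2V^2 .
\]
Thus $\E[V_+^2\,|\,\bb]\le(1-a\eta)V^2+c\eta$ for $\eta\le\eta_0$. Initially
$\E V^2<\infty$, because $\chi^2(\mu|\pi)<\infty$ and $\pi$ has Gaussian tails.
Hence $\E V^2\le c$ at all iterations, for both discrete processes.

\medskip\noindent\textbf{Step 2: gradient noise.}
Condition on $\bb$. After a common affine change of variables, the full-gradient
step is a standard Gaussian vector $\xi$ and the mini-batch step is $\xi+Z$. Here
$Z$ is centered and independent of $\xi$, and $|Z|^2\le c\eta V$. With an
independent copy $\widetilde Z$ of $Z$,
\[
D_{KL}(\xi+Z\,|\,\xi)\le\log\big(1+\chi^2(\xi+Z\,|\,\xi)\big)
=\log\E e^{Z\cdot\widetilde Z}\le c\eta^2V^2 .
\]
The last step is Hoeffding's lemma for the centered, bounded variable
$Z\cdot\widetilde Z$.

\medskip\noindent\textbf{Step 3: time discretization.}
Let $Y_t$, $0\le t\le\eta$, be the continuous interpolation of the full-gradient
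step from $\bb$. By Girsanov's theorem, the relative entropy of this step with
respect to the diffusion step is at most
\[
\frac{C^2}{4\tau_1}\int_0^\eta\E|Y_t-\bb|^2dt\le c\eta^2V .
\]

We now apply the chain rule for relative entropy to each of the two comparisons.
The swap kernels coincide and contribute zero, so by Step 1 each total is at most
$ck\eta^2=cT\eta$. Pinsker's inequality and the triangle inequality give
$\|\mu_k-\nu_T\|_{\rm TV}\le c\sqrt{T\eta}$. Finally,
$\|\nu_T-\pi\|_{\rm TV}\le\frac12\sqrt{\chi^2(\nu_T|\pi)}$, and (\ref{eq:chi})
completes the proof.
\end{proof}

\end{document}
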